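# Adaptive Prediction and Control with an Arbitrary Monotone Lipschitz Link: A Conditionally Optimal Regret Exponent, and Polylogarithmic Tracking for Stable Minimum-Phase Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a polynomial-time algorithm can learn to predict and control the system $y_{k+1}=G(\phi_k^\tau\theta^*)+e_{k+1}$, where the link $G$ is known, nondecreasing and Lipschitz. We assume no excitation, no convexity of the loss and no lower bound on the slope of $G$. All constants must be polynomial in the dimension $d$ and the parameter bound. For bounded regressors, a recursion with $O(d^2)$ operations per step attains every regret exponent above an explicit number $\gamma(G)\in[0,1/2]$. Under the bipartite planted clique conjecture for circuits, no smaller exponent is attainable for any link. For piecewise analytic links with eventually monotone slope, $\gamma(G)$ has a closed form, and the lower bound also follows from the hardness of learning with errors. Control behaves differently. For open-loop stable, minimum-phase plants with sub-Gaussian noise whose input acts through the link, an efficient controller tracks bounded reachable references with polylogarithmic regret. This holds for every nonconstant link and needs no complexity hypothesis.

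## 1. Introduction

Adaptive algorithms are judged by their accumulated prediction or tracking error, called regret, and by their computational cost. For linear systems both are well understood without persistent excitation (PE). The stochastic gradient (SG) controller is asymptotically optimal (Goodwin et al., 1981), and least squares gives logarithmic regret at $O(d^2)$ operations per step (Guo, 1995).

For nonlinear systems, Liu et al. (2026) obtained regret $o(n^{1/2}\log^{\beta}n)$, $\beta>1/2$, for an SG predictor under a weak convexity condition and bounded gradients. They derived a tracking bound from their prediction bound. Their motivating models are saturation, sigmoid, ReLU and tanh units. For monotone links, gradient methods of the GLMtron type give regret of order $\sqrt n$. Newton-type methods give $\log n$, but with a constant that grows with the inverse of the smallest slope (Kakade et al., 2011; Foster and Rakhlin, 2020). That constant is infinite if the slope vanishes anywhere, and for tanh it is exponential in the parameter bound. Zhang et al. (2026) and Li (2026) give recent stability and tracking results for nonlinearly parameterized plants.

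The obstacle is not statistical. With Gaussian noise, mixing over a fine grid of parameters gives logarithmic regret for every link (cf. Yang and Barron, 1999), but takes time exponential in $d$. Reductions from lattice problems show hardness for periodic links (Song et al., 2021), for Massart noise (Diakonikolas et al., 2022) and for agnostic labels (Diakonikolas et al., 2023b). The closest lower bound for a correctly specified monotone model that we know is due to Diakonikolas et al. (2023a). They show that statistical query algorithms have a slow rate for halfspaces with random label noise, and they ask for a proof by reduction.

These results leave two questions. Which property of the link decides the regret of efficient prediction? Does control inherit the difficulty of prediction? For a known link and additive noise, this paper gives three answers.

- Firstly, we construct a recursive predictor that works for every link. Its regret is governed by how far the measure $dG$ is from being doubling, and the smallest slope plays no role (Theorem 1).

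- Secondly, we prove that its exponent is optimal for every link, among efficient predictors with polynomial constants, under the bipartite planted clique conjecture (Theorem 2). For piecewise analytic links with eventually monotone slope, we compute the exponent and prove its optimality under learning with errors, even for i.i.d. data (Theorem 3). Every rational number in $[0,1/2]$ occurs.

- Finally, we show that feedback through the link removes the barrier. For open-loop stable, minimum-phase plants with sub-Gaussian noise, an efficient controller has polylogarithmic regret for every nonconstant link (Theorem 4). Neither the input gain nor its sign need be known.

Section 2 sets up the problem. Section 3 contains the algorithms, theorems and proofs. Section 4 works out examples, and Section 5 concludes.

## 2. Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, $A^\tau$ for the transpose, and $\otimes$ for the Kronecker product. The interval $[x-s,x+s]$ is written $[x\pm s]$.

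A *link* is a nondecreasing function $G:\mathbb R\to\mathbb R$ with Lipschitz constant at most one. Its increment over an interval $J=[a,b]$ is $G[J]=G[a,b]=G(b)-G(a)$, and $dG$ is the corresponding measure.

Distances between probability laws are in total variation. Two normal laws with identity covariance and means $\mu,\mu'$ are at distance at most $\|\mu-\mu'\|/2$.

### 2.2 Model and Assumptions

For a known link $G$ and an unknown $\theta^*\in\mathbb R^d$, consider
$$
y_{k+1}=G(v_k)+e_{k+1},\qquad v_k=\phi_k^\tau\theta^*,\qquad 0\le k<n. \tag{1}
$$

**Assumption 1.** The sequences $\phi_k$ and $e_k$ are adapted to a filtration $\{\mathcal F_k\}$, with $\mathbb E[e_{k+1}|\mathcal F_k]=0$ and $\mathbb E[e_{k+1}^2|\mathcal F_k]\le1$.

**Assumption 2.** $\|\theta^*\|\le B$ and $\|\phi_k\|\le\Phi$, where $B,\Phi\ge1$ are known.

For prediction we normalize $\Phi=1$. A predictor computes $\hat y_{k+1}$ from $\phi_0,y_1,\dots,y_k,\phi_k$. Its regret is
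$$
\mathcal R_n=\sum_{k<n}\big(G(v_k)-\hat y_{k+1}\big)^2 .
$$

**Definition 1.** An exponent $\gamma\ge0$ is *attainable* for $G$ if there is a constant $C\ge1$ with the following property. For all positive integers $n,d,B$, some randomized predictor, realized by a Boolean circuit of size at most $C(ndB)^C$, satisfies
$$
\mathbb P\big\{\mathcal R_n\le C(dB)^Cn^\gamma\big\}\ge 2/3
$$
on every system (1) that obeys Assumptions 1–2 and has $e_{k+1}\sim N(0,1)$ independent of $\mathcal F_k$. The infimum of the attainable exponents is denoted by $\gamma^*(G)$.

The circuit reads finitely many binary digits of the data. It may contain a table of $G$, so no computability condition on the link is needed. It does not have to estimate $\theta^*$.

We compare $\gamma^*(G)$ with an analytic quantity. Put
$$
\Gamma(n,M)=\sup_{|x|\le M,\ 0<s\le M}\frac{G[x\pm Ms]}{G[x\pm s]+n^{-1/2}},\qquad
\gamma(G)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\frac{\log(1+\Gamma(n,n^\epsilon))}{\log n}. \tag{2}
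$$
Thus $\Gamma$ is a doubling constant of $dG$ that ignores increments too small to detect from $n$ observations. It is nondecreasing in $M$ and at most $2M^2\sqrt n$. Hence the limit exists and $0\le\gamma(G)\le1/2$.

Each lower bound uses one of the following hypotheses. Two families of laws are called *indistinguishable* if no polynomial-size circuits separate them with advantage $1/2$ for infinitely many sizes.

**Hypothesis BPC (bipartite planted clique).** Let $N$ and $m$ be polynomially related, and let $K\le N^{1/2-c}$ and $L\le m^{1/2-c}$ for a fixed $c>0$. A uniform matrix in $\{\pm1\}^{N\times m}$ is indistinguishable from one in which a uniformly chosen $K\times L$ submatrix has been set to $+1$.

**Hypothesis LWE (learning with errors).** Fix any integer $c\ge3$. Let $\mathsf q$ be the least prime above $m^c$, and let $\chi$ be $N(0,m^2)$ rounded to the nearest integer. Draw $\mathbf s\sim\chi^m$. Then polynomially many independent pairs $(\mathbf a,\ \mathbf a^\tau\mathbf s+e \bmod \mathsf q)$, with $\mathbf a$ uniform in $\mathbb Z_{\mathsf q}^m$ and $e\sim\chi$, are indistinguishable from uniform pairs.

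**Remark 1.** Hypothesis BPC is a circuit form of the bipartite case of Conjecture 2.3 in Brennan and Bresler (2020). Hypothesis LWE is the usual polynomial hardness assumption for the problem of Regev (2009), in the short-secret form of Applebaum et al. (2009). Both are unproved. Our reductions are described with real random variables. Sampling these to polynomially many digits changes the law of the predictor's input negligibly.

## 3. Main Results

### 3.1 Adaptive Prediction

Fix $\eta\in(0,1)$ and set
$$
H=B\Phi,\qquad \ell=d\log(1+n),\qquad R=\lceil25\ell/\eta\rceil .
$$
Note that $R\ge18$ and $R\ge17d$. Starting from $\theta_0=0$ and $P_0=B^2I$, define
$$
\begin{aligned}
&x_k=\phi_k^\tau\theta_k,\qquad s_k=(\phi_k^\tau P_k\phi_k+1/n)^{1/2},\\
&g_k=\tfrac12G[x_k\pm s_k],\qquad \bar g_k=g_k+n^{-1/2},\\
&\hat y_{k+1}=\tfrac12\big(G(x_k+s_k)+G(x_k-s_k)\big),\\
&P_{k+1}^{-1}=P_k^{-1}+\frac{g_k^2}{R^2H^2s_k^2}\,\phi_k\phi_k^\tau,\\
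&\theta_{k+1}=\theta_k+\frac{\bar g_k}{RH^2s_k}\,P_{k+1}\phi_k\,(y_{k+1}-\hat y_{k+1}).
\end{aligned} \tag{3}
$$
By the matrix inversion lemma, a step takes $O(d^2)$ operations and two evaluations of $G$.

Replacing a derivative by a central difference is familiar from derivative-free Kalman filters (Nørgaard et al., 2000). The determinant argument below is the classical one (Lai and Wei, 1982; Hazan et al., 2007). What makes (3) work for every link is the following fact. Whenever $v_k$ lies outside $[x_k\pm s_k]$, the mean prediction error has the sign of $v_k-x_k$ and size at least $g_k$.

Let $V_k=(\theta^*-\theta_k)^\tau P_k^{-1}(\theta^*-\theta_k)$ and $\Delta_k=G(v_k)-\hat y_{k+1}$.

**Lemma 1.** *Under Assumptions 1–2, we always have*
$$
\sum_{k<n}\bar g_k^2\le5R^2H^2\ell\le R^3H^2. \tag{4}
$$
*Moreover, with probability at least $1-\eta$,*
$$
\max_{k\le n}V_k\le R^2\qquad\text{and}\qquad\sum_{k<n}\bar g_k|\Delta_k|\le2R^3H^2. \tag{5}
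$$

**Proof.** Put
$$
\beta_k=\frac{g_k^2}{R^2H^2},\qquad\lambda_k=\frac{\bar g_k}{RH^2},\qquad z_k=\frac{v_k-x_k}{s_k}.
$$
Since $g_k\le s_k$ and $n^{-1/2}\le s_k\le\sqrt2H$, we have $\beta_k\le1$ and $\lambda_ks_k\le4/R$.

The determinant satisfies $\det P_{k+1}^{-1}=(1+\beta_k')\det P_k^{-1}$, where $\beta_k'=\beta_k(1-1/(ns_k^2))\in[0,1]$. Also $B^2P_n^{-1}\le(1+n)I$. Therefore
$$
\sum_{k<n}\beta_k'\le2\sum_{k<n}\log(1+\beta_k')\le2\ell .
$$
As $\beta_k-\beta_k'\le1/(nR^2H^2)$, it follows that $\sum g_k^2\le2R^2H^2\ell+1$. Hence $\sum\bar g_k^2\le4R^2H^2\ell+4$, which gives (4).

Expanding $V_{k+1}$ and using $\phi_k^\tau P_{k+1}\phi_k\le s_k^2$, we get
$$
\mathbb E[V_{k+1}|\mathcal F_k]\le V_k+\beta_kz_k^2-2\lambda_kz_k\Delta_k+\lambda_k^2\Delta_k^2+\lambda_k^2 .
$$
Suppose $V_k\le R^2$, so that $|z_k|\le R$. Note that $\lambda_k^2\le\lambda_k\bar g_k/R$. There are two cases.

If $|z_k|\ge1$, monotonicity and the Lipschitz bound give $z_k\Delta_k\ge0$ and $g_k\le|\Delta_k|\le s_k|z_k|$. Hence
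$$
\beta_kz_k^2\le\lambda_k|z_k\Delta_k|,\qquad\lambda_k^2\Delta_k^2\le\tfrac12\lambda_k|z_k\Delta_k| .
$$

If $|z_k|<1$, then $|\Delta_k|\le g_k$. Hence
$$
\beta_kz_k^2\le\lambda_k\bar g_k/R,\qquad\lambda_k|\Delta_k|\le\lambda_k\bar g_k,\qquad\lambda_k^2\Delta_k^2\le4\lambda_k\bar g_k/R .
$$

In both cases,
$$
\mathbb E[V_{k+1}|\mathcal F_k]+\tfrac12\lambda_k|\Delta_k|\le V_k+3\lambda_k\bar g_k. \tag{6}
$$
Let $\nu$ be the first $k\le n$ with $V_k>R^2$, or $n$ if there is none. By (4), (6) and $V_0\le1$,
$$
\mathbb E\Big[V_\nu+\tfrac12\sum_{k<\nu}\lambda_k|\Delta_k|\Big]\le1+15R\ell\le\tfrac{16}{25}\eta R^2. \tag{7}
$$
By Markov's inequality, the quantity in brackets is at most $R^2$ with probability at least $1-\eta$. On that event $\nu=n$ and (5) holds. ∎

**Theorem 1.** *Let $G$ be any link, and let Assumptions 1–2 hold with $\Phi=1$. With probability at least $1-\eta$, the predictor (3) satisfies*
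$$
\mathcal R_n\le4B^2R^3\,\Gamma(n,2RB). \tag{8}
$$
*Consequently $\gamma^*(G)\le\gamma(G)$.*

**Proof.** On the event (5), we have $\|\theta_k\|\le2RB$ and $v_k\in[x_k\pm Rs_k]$. Thus
$$
|\Delta_k|\le G[x_k\pm Rs_k]\le2\Gamma(n,2RB)\,\bar g_k .
$$
Multiplying by $|\Delta_k|$, summing and using (5) gives (8).

Let $\gamma>\gamma'>\gamma(G)$. For some $\epsilon>0$ we have $\Gamma(n,n^\epsilon)=O(n^{\gamma'})$. If $M>n^\epsilon$, then $\Gamma(n,M)\le2M^{2+1/(2\epsilon)}$. So $\Gamma(n,M)\le CM^Cn^{\gamma'}$ for all $n,M\ge1$. With $\eta=1/4$, the bound (8) has the form required for the exponent $\gamma$.

It remains to pass to finite precision. Store $\theta_k$ and $P_k^{-1}$. While $V_k\le R^2$, we have
$$
\|\theta_k\|\le2RB,\qquad I\le B^2P_k^{-1}\le(1+n)I,\qquad s_k\ge n^{-1/2}.
$$
So one step of (3), the function $V_k$ and $\log\det P_k^{-1}$ are Lipschitz in the state, the data and the values of $G$, with constants polynomial in $n,B,R$ and $|y_{k+1}|$. Keep $O(\log(nBR))$ digits, and round $P_k^{-1}$ upwards in the semidefinite order. This changes (6) and each increment of the log determinant by at most $1/(nR^2)$, which the slack in (7) absorbs. Gaussian outputs overflow with probability less than $1/12$, and a table of $G$ to this precision has polynomial size. ∎

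**Remark 2.** The horizon need not be known. Restart (3) on blocks of length $2^j$ with $\eta=(j+2)^{-2}$. The Borel–Cantelli lemma then gives $\mathcal R_n=O(n^\gamma)$ almost surely for every $\gamma>\gamma(G)$.

The next theorem shows that the exponent cannot be improved for any link.

**Theorem 2.** *Under Hypothesis BPC, $\gamma^*(G)=\gamma(G)$ for every link $G$.*

**Proof.** Suppose that $\gamma_0<\gamma(G)$ is attainable with constant $C$. Choose $\gamma_0<\gamma_1<\gamma_2<\gamma(G)$, and then $\epsilon>0$ with
$$
2\epsilon<\gamma_2-\gamma_1,\qquad(18C+1)\epsilon<\gamma_1-\gamma_0 .
$$

*Step 1: parameters.* Put $M=n^\epsilon$. By (2), for infinitely many $n$ there are $|x|\le M$ and $0<s\le M$ such that
$$
G[x\pm Ms]\ge2an^{\gamma_2},\qquad\text{where } a=G[x\pm s]+n^{-1/2}.
$$
Take such an $n$ large. Then $a\le M^2n^{-\gamma_2}$. By continuity, there is $\rho$ with $|\rho|\le Ms$ for which $A=G(x+\rho)-G(x)$ satisfies $|A|=an^{\gamma_1}\le1/\log n$. Set
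$$
r=\lceil(A\log n)^{-2}\rceil,\quad N=\lfloor n^{2\gamma_1}\rfloor,\quad K=\lfloor n^{\gamma_1-\epsilon}\rfloor,\quad m=\lceil n^{7\epsilon}\rceil,\quad L=\lceil n^{3\epsilon}\rceil .
$$
These sizes are covered by Hypothesis BPC. Moreover,
$$
\log^{-2}n\le rA^2\le2\log^{-2}n,\qquad Nra^2\le2\log^{-2}n,\qquad Nr\le n. \tag{9}
$$

*Step 2: the test.* We convert bits to normal variables as in Ma and Wu (2015). Let $Q_0$ and $Q_1$ be the normal laws on $\mathbb R^r$ with identity covariance and all coordinate means equal to $G(x)$ and $G(x)+A$, respectively. Let $Q_-$ be the normalized positive part of $2Q_0-Q_1$. It can be sampled by rejection from $Q_0$, with acceptance probability at least $1/2$.

Under $Q_1$, the variable $\log(dQ_1/dQ_0)$ has law $N(rA^2/2,rA^2)$. By (9), it exceeds $\log2$ with probability $e^{-\Omega(\log^2n)}$. This bounds the mass of $(Q_1-2Q_0)_+$, and hence the distance between $(Q_1+Q_-)/2$ and $Q_0$.

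Given a matrix $X\in\{\pm1\}^{N\times m}$, do the following for each column $j$.

1. Let $\psi_i$ be row $i$ with its $j$th entry replaced by $1$, divided by $m$.
2. Run the predictor with horizon $Nr$, $d=m$ and $B=\lceil n^{10\epsilon}\rceil$. Present each $\psi_i$ for $r$ consecutive steps. Draw the $r$ outputs from $Q_1$ if $X_{ij}=1$, and from $Q_-$ otherwise.
3. Let $\hat S$ be the set of rows on whose block $(\hat y-G(x))/A$ has average at least $1/2$.

Accept if, for some $j$, we have $|\hat S|\ge K/2$ and at least $L$ columns have sum at least $|\hat S|/2$ over $\hat S$.

*Step 3: the uniform case.* By Hoeffding's inequality, the probability that any such rows and columns exist is at most
$$
\sum_{k\ge K/2}N^km^Le^{-kL/8}=o(1).
$$

*Step 4: the planted case.* Let $S\times S'$ be the planted submatrix, and fix $j\in S'$. Let $\theta^*$ have entry $mx$ at $j$, entries $m\rho/(L-1)$ on $S'\setminus\{j\}$, and zeros elsewhere. Then $\|\theta^*\|\le B$, and $\psi_i^\tau\theta^*=x+\rho$ for $i\in S$.

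For $i\notin S$, the number $\psi_i^\tau\theta^*-x$ is $\rho$ times an average of $L-1$ random signs. With probability at least $1-2Ne^{-(L-1)/(2M^2)}=1-o(1)$, all these numbers lie in $[-s,s]$. Condition on $S$, $S'$ and such values of the columns other than $j$.

The regressors are now fixed, and the output blocks are independent. They have law $Q_1$ on $S$ and $(Q_1+Q_-)/2$ elsewhere. By (9), their joint law is within $o(1)+a\sqrt{Nr}/2=o(1)$ of the law given by (1). Hence the regret is at most $n^{\gamma_0+18C\epsilon}$ with probability at least $2/3-o(1)$.

Each row of $\hat S\triangle S$ contributes at least $r(|A|/2-a)^2\ge1/(9\log^2n)$ to the regret. So on this event $|\hat S\triangle S|\le K/10$, and the columns in $S'$ make the test accept. This contradicts Hypothesis BPC. Theorem 1 gives the reverse inequality. ∎

For the links met in practice, $\gamma(G)$ can be read off directly. Call a nonconstant link *regular* if it has two properties:

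- The line is a finite union of closed intervals, on each of which $G$ agrees with a function analytic near that interval.
- The slope $G'$ is monotone near $+\infty$ and near $-\infty$.

Let $k_\pm(z)\in\{1,2,\dots,\infty\}$ be the order of vanishing of $G(z\pm t)-G(z)$ as $t\downarrow0$. Call a tail *thin* if $\liminf|x|^KG'(x)=0$ along it for every $K$.

**Theorem 3.** *Let $G$ be a regular link.*

*(i) If $G$ is constant on some interval or has a thin tail, then $\gamma(G)=1/2$. Otherwise*
$$
\gamma(G)=\max_{z\in\mathbb R}\ \frac12\left(1-\frac{\min\{k_-(z),k_+(z)\}}{\max\{k_-(z),k_+(z)\}}\right). \tag{10}
$$
*In either case $\Gamma(n,M)\le CM^Cn^{\gamma(G)}$ for $M\ge2$, with $C$ depending only on $G$.*

*(ii) Under Hypothesis LWE, $\gamma^*(G)=\gamma(G)$. This remains true if predictors only have to work for i.i.d. regressors.*

**Proof.** Write $\bar\gamma$ for the value claimed in (i).

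*Step 1: the upper bound on $\Gamma$.* When $\bar\gamma=1/2$, use $\Gamma\le2M^2\sqrt n$. Otherwise the breakpoints and the zeros of $G'$ lie in a finite nonempty set $Z$. There are constants $c,K>0$ and $r_0\in(0,1)$ such that
$$
G'(v)\ge c\min\{1,\operatorname{dist}(v,Z)\}^K(1+|v|)^{-K},
$$
and such that $G'(z\pm t)$ is comparable to $t^{k_\pm(z)-1}$ for $z\in Z$ and $0<t\le2r_0$.

Let $I=[x\pm Ms]$ and $J=[x\pm s]$ be as in (2). Suppose first that $Ms\ge r_0/2$ or $\operatorname{dist}(I,Z)\ge r_0$. Then $G'\ge c'M^{-2K}$ on at least half of $J$. Since $G[I]\le2Ms$, we get $G[I]/G[J]\le CM^C$.

In the remaining case, $I\subset[z\pm2r_0]$ for some $z\in Z$. If $|x-z|>Ms$, then $I$ lies on one side of $z$. The distance to $z$ is at most $2|x-z|$ on $I$ and at least $|x-z|/2$ on $J$, so $G[I]/G[J]\le CM$. If $|x-z|\le Ms$, let $k\le l$ be the two orders at $z$. Then $G[I]\le C(Ms)^k$ and $G[J]\ge c's^l$. The bound follows from
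$$
s^k\le(s^l+n^{-1/2})\,n^{(1-k/l)/2}.
$$

*Step 2: a flat interval next to a steep one.* Assume $\bar\gamma>0$, since otherwise nothing is left to prove. We may replace $G$ by $-G(-\,\cdot)$, which changes neither exponent.

We claim that there is $c_0$ with the following property. For every integer $Q\ge1$ and infinitely many $m$, with $n=m^Q$, there are $|z|\le m$ and $0<\rho\le m$ such that $A=G[z,z+\rho]$ satisfies
$$
m^{-c_0}n^{\bar\gamma-1/2}\le A\le1,\qquad G[z,z+(1-m^{-2})\rho]\ge\frac A2,\qquad G[z-m^{13}\rho,z]\le\frac1{m\sqrt n}. \tag{11}
$$

Suppose first that $\bar\gamma=(1-k/l)/2$, where $k=k_+(z)<l=k_-(z)\le\infty$ at some point $z$. With $l=\infty$, this covers the end of a maximal interval of constancy. Take $\rho=m^{-15}n^{-1/(2l)}$. Then $A$ is comparable to $m^{-15k}n^{\bar\gamma-1/2}$, and the second increment in (11) is $(1-o(1))A$. The third is $O(m^{-2l}n^{-1/2})$, or zero if $l=\infty$.

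Otherwise $G$ is strictly increasing and has a thin tail, say the left one. Then $G'$ decreases to zero along that tail, and $G'(-m)\le m^{-15-Q}$ for infinitely many $m$. Take $z=-m$ and choose $\rho\le m$ so that $A=G[-1,0]$. The second condition in (11) follows from the Lipschitz bound. The third increment is at most $m^{14}G'(-m)$. This proves the claim.

Taking $x=z-\rho$ and $s=\rho$ in (2) gives
$$
\Gamma(n,2m)\ge A\sqrt n/2\ge n^{\bar\gamma-c_0/Q}/2 .
$$
Since $Q$ is arbitrary, (i) follows.

*Step 3: the simulated system.* Suppose that $\gamma_0<\bar\gamma$ is attainable with constant $C$. Fix $Q$ with $Q(\bar\gamma-\gamma_0)\ge18C+c_0+9$, and take $m$ large and satisfying (11). With $d=m^2+2$ and $B=m^{15}$, the promised regret is at most $A\sqrt n/m^9$. Also $A\sqrt n\ge m^9$. Put
$$
L=m^3,\qquad w=\frac1{12L},\qquad\lambda=1+\frac1{4L},\qquad\pi=\frac1{mA\sqrt n}.
$$

Take $n$ pairs $(\mathbf a,b)$ as in Hypothesis LWE with $c=Q+8$. Represent $\mathbf a$ by integers in $(-\mathsf q/2,\mathsf q/2)$, add a uniform point of $\mathcal C=[-\frac12,\frac12)^m$, and divide by $\mathsf q$. The result $\mathbf x'$ is uniform on $\mathcal C$. Let $\omega=\operatorname{dist}(b/\mathsf q,\mathbb Z)$. Each pair produces one step, as follows.

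- With probability $\pi$ the step is *marked*. Set $\mathbf x=\mathbf x'$ and draw $y\sim N\big(G(z+\rho(1-\omega^2/w^2)_+),1\big)$.
- Otherwise draw $y\sim N(G(z),1)$. Set $\mathbf x=\lambda\mathbf x'$ if $\omega>w$, and set $\mathbf x$ to a dummy symbol $\bot$ if not.

The predictor receives $\phi=m^{-1}(1,1,\mathbf x\otimes\mathbf x)$, or $\phi=m^{-1}(1,0,0)$ when $\mathbf x=\bot$. In both cases $\|\phi\|\le1$.

Call a step an *alarm* if $\hat y\ge G(z)+A/4$. Let $D=\lceil\sqrt n/(24Am^8)\rceil$, which tends to infinity with $m$. Accept if there are at least $D$ marked alarms and fewer than $D$ unmarked alarms.

*Step 4: the uniform case.* Here $\omega$ is independent of $\mathbf x'$. On $\mathcal C$, marked points have density $\pi$, while unmarked points have density $(1-\pi)\mathbb P\{\omega>w\}\lambda^{-m}\ge1/2$. So, given the past, the predictor's random bits and the current $\mathbf x$, a step is marked with probability at most $2\pi$.

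An alarm is raised before the current output is seen. Hence the expected number of marked steps among the first $2D$ alarms is at most $4\pi D$. Acceptance requires at least $D$ of them, so it has probability at most $4\pi=o(1)$.

*Step 5: the LWE case.* With probability $1-o(1)$, we have $0<\|\mathbf s\|_1\le L$ and all LWE errors are at most $m^2$ in size. Fix such an $\mathbf s$. Then $\omega$ differs from $\operatorname{dist}(\mathbf s^\tau\mathbf x',\mathbb Z)$ by at most $2m^3/\mathsf q$. The latter variable is uniform on $[0,1/2]$, and the output mean is $2\rho/w$-Lipschitz in $\omega$. Replacing $\omega$ by this variable therefore changes the law of the whole simulation by $O(nm^7/\mathsf q)=o(1)$. We make this replacement.

Let $\theta^*=m(z,\ \rho,\ -\rho w^{-2}\,\mathbf s\otimes\mathbf s)$, so that $\|\theta^*\|\le B$. With $t=\mathbf s^\tau\mathbf x$, we have
$$
\phi^\tau\theta^*=z+\rho(1-t^2/w^2),\qquad t^2/w^2\le m^{13},
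$$
and $\phi^\tau\theta^*=z$ for $\bot$. We compare the law of $y$ given $\mathbf x$ with the model (1).

(a) Suppose $|t|\le w$. The step is marked, since unmarked points have $|t|\ge\lambda\omega>w$. Also $\omega=|t|$, so $y$ has exactly the law given by (1).

(b) Suppose $\mathbf x\in\mathcal C$ and $t$ is within $w$ of a nonzero integer. Then $1-w\le|t|\le L/2$, and
$$
2w<|t-t/\lambda|=\frac{|t|}{4L+1}\le\frac18 .
$$
Thus $\operatorname{dist}(t/\lambda,\mathbb Z)>w$, and unmarked points have density $(1-\pi)\lambda^{-m}\ge1/2$ at $\mathbf x$. The step is therefore marked with conditional probability at most $2\pi$. The $\chi^2$-divergence of the law of $y$ from $N(G(z),1)$ is at most $4\pi^2(e^{A^2}-1)\le8/(m^2n)$.

(c) In all other cases $y\sim N(G(z),1)$.

In cases (b) and (c), the mean in (1) lies in $[G(z)-1/(m\sqrt n),\,G(z)]$, by (11). By Pinsker's inequality, the law of the $n$ pairs $(\mathbf x,y)$ is within $2/m+1/(2m)$ of the model (1) with the same i.i.d. regressors. So the regret is at most $A\sqrt n/m^9$ with probability at least $2/3-o(1)$.

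Call a step *central* if $|t|\le w/m$. The variable $\mathbf s^\tau\mathbf x'$ has a symmetric unimodal density supported in $[-L/2,L/2]$. Each step is thus central with probability at least $2\pi w/(mL)=\pi/(6m^7)$. The expected number of central steps is at least $4(D-1)$, so there are at least $2D$ of them with probability $1-o(1)$.

Central steps are marked, and by (11) their mean is at least $G(z)+A/2$. A central step without an alarm adds at least $A^2/16$ to the regret, and so does an unmarked alarm. There are therefore at most $16\sqrt n/(Am^9)<D$ such steps. The test accepts with probability at least $2/3-o(1)$, which contradicts Hypothesis LWE. ∎

**Remark 3.** Mixing LWE samples with different spacings, and then lifting by monomials, follows Diakonikolas et al. (2022). Their construction uses polynomials of growing degree and subexponential hardness. Here a single extra spacing hides all periodic copies of the central slab. A quadratic Kronecker lift, as in Example 4 of Liu et al. (2026), then suffices, and so does polynomial hardness.

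**Remark 4.** The lower bounds let $d$ and $B$ grow as small powers of $n$. For fixed $d$, grid search takes polynomial time and there is no barrier. They also concern noise added after the link, so they do not apply to censored Gaussian or Bernoulli logistic observations.

### 3.2 Adaptive Control

Now let the regressor and the parameter in (1) be
$$
\phi_k=[y_k,\dots,y_{k-p+1},\,u_k,\dots,u_{k-q+1},\,\xi_k^\tau]^\tau,\qquad
\theta^*=[a_1,\dots,a_p,\,b_1,\dots,b_q,\,c^\tau]^\tau. \tag{12}
$$
Here $u_k$ is the input and $\xi_k$ is an adapted, measured disturbance. The initial conditions are zero. The reference is $y_{k+1}^*=G(v_k^*)$, where $v_k^*$ is known at time $k$. It may lie in a flat part of the link. The following assumptions replace Assumption 2, with a known integer $B\ge2$.

**Assumption 3.** $\|\theta^*\|_1\le B$, $\|\xi_k\|_\infty\le B$, $|v_k^*|\le B$ and $G[-B,B]\ge1/B$.

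**Assumption 4 (minimum phase).** $b_1\neq0$, and the Taylor coefficients of $1/(b_1+b_2z+\dots+b_qz^{q-1})$ have absolute sum at most $B$.

**Assumption 5 (open-loop stability).** For some $\kappa\in[0,1]$, we have $|G(x)|\le B+\kappa|x|$ for all $x$, and $\kappa\sum_i|a_i|\le1-1/B$.

For a bounded link one can take $\kappa=0$, and then Assumption 5 does not restrict the $a_i$.

With $R$ as in Section 3.1, set
$$
U=8B^7R^3,\quad\Phi=B^2RU,\quad\sigma=\frac1{50BR^2},\quad\varepsilon=\frac\sigma{8B^2},\quad T=q+p\lceil B\log(2B^2U)\rceil .
$$
The recursion (3) runs at every step. Let $x(u),s(u),g(u),\bar g(u)$ be the values it would produce at time $k$ if $u_k=u$. Outside the rest periods defined below, the controller applies the first of these rules that is available.

1. **Probe.** If some point $u$ of a grid of mesh $\varepsilon/(4RB)$ in $[-U,U]$ has $g(u)\ge\varepsilon/2$, apply it. Then *rest*, that is, apply zero input for $T$ steps.

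2. **Track.** Solve $x(u^{(0)})=v_k^*$ and put $\bar s=s(u^{(0)})$. For integers $|i|\le R^2$, solve $x(u^{(i)})=v_k^*+i\bar s$. Apply the $u^{(i)}$ that maximizes
$$
\bar g(u^{(i)})\,e^{-|i|/R}. \tag{13}
$$
If these inputs are not uniquely defined or not all in $[-U,U]$, apply zero.

The input $u^{(0)}$ is the certainty equivalence input. Rule (13) moves away from it when a steeper part of the link is nearby. This ensures that every tracking error comes with a proportional amount of information.

**Theorem 4.** *Let $G$ be any link, and let the plant (1), (12) satisfy Assumptions 1 and 3–5. Each step of the controller uses a number of operations and evaluations of $G$ that is polynomial in $BR$. With probability at least $1-\eta-\mathbb P\{\max_{k\le n}|e_k|>B\}$,*
$$
\sum_{k<n}\big(\mathbb E[y_{k+1}|\mathcal F_k]-y_{k+1}^*\big)^2\le C\,B^{48}\Big(\frac{d\log(1+n)}{\eta}\Big)^{25}, \tag{14}
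$$
*where $C$ is an absolute constant.*

**Proof.** The operation count is clear from the two rules. We work on the event that $|e_k|\le B$ for all $k\le n$.

*Step 1: signal bounds.* By Assumptions 3 and 5,
$$
|y_{k+1}|\le(1-1/B)\max_{0\le i<p}|y_{k-i}|+B\max_{0\le j<q}|u_{k-j}|+2B^2. \tag{15}
$$
Since $|u_k|\le U$ always, we get $|y_k|\le2B^2U$ and $\|\phi_k\|\le\Phi$. Apply Lemma 1 to the regressors replaced by zero from the first time that $|e_k|>B$. This changes nothing on our event. After discarding probability $\eta$, we may therefore assume (4) and (5).

Once the inputs in $\phi_k$ vanish, (15) shows that the excess of the outputs over $2B^3$ contracts by the factor $1-1/B$ every $p$ steps. So at the end of a rest, as at time zero, the past inputs in $\phi_k$ are zero and its outputs are at most $3B^3$.

We show by induction that $|v_k|\le3B$ at every tracking step. Let $k$ be a tracking step, and let $k_0\le k$ be the first time after the last rest, or zero if there has been none. The steps $k_0,\dots,k-1$ were tracking steps. Hence the outputs in $\phi_{k_0},\dots,\phi_k$ are at most $3B^3$.

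Consider any value of $u_k$ that gives $|v_k|\le3B$. For $k_0\le j\le k$,
$$
|b_1u_j+\dots+b_qu_{j-q+1}|\le3B+3B^4\le4B^4 .
$$
By Assumption 4, it follows that
$$
|v_k|\le3B\quad\Longrightarrow\quad\|\phi_k\|_\infty\le W:=4B^5. \tag{16}
$$

*Step 2: the predicted intervals cover $[-B,B]$.* Parametrize the possible inputs at time $k$ by the true value $v$ of $\phi_k^\tau\theta^*$ that they produce, and write $x(v)$ and $s(v)$ accordingly. There are a number $x'$ and vectors $\alpha,\alpha'$ such that
$$
x(v)=x(0)+x'v,\qquad s(v)=\|\alpha+v\alpha'\| .
$$
Since $V_k\le R^2$, we have $|v-x(v)|\le Rs(v)$ for all real $v$. Letting $v\to\infty$ gives
$$
|1-x'|\le R\|\alpha'\|,\qquad\text{and so}\qquad|x'|+\|\alpha'\|\ge1/R. \tag{17}
$$
By (16), $s(0)\le B\sqrt d\,W+1\le BRW/2$. Also $|x(0)|\le Rs(0)$.

Let $\bar v=BR^3W$. Since $|b_1|\ge1/B$, every $|v|\le\bar v$ corresponds to an input of size at most $W+B\bar v\le U$. Put $J(v)=[x(v)\pm s(v)]$. By (17), at one of the two points $v=\pm\bar v$ the right end of $J(v)$ is at least
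$$
\bar v/R-(R+1)s(0)\ge B .
$$
At the other point, the left end is at most $-B$. The union of the $J(v)$ over $|v|\le\bar v$ is connected, so it covers $[-B,B]$.

*Step 3: if no probe exists, the estimate is accurate.* The function $g(u)$ is $2RB$-Lipschitz, because $\|\theta_k\|\le2RB$ and $P_k\le B^2I$. Since Rule 1 was not available, $G[J(v)]<2\varepsilon$ for all $|v|\le\bar v$.

Let $E$ be the compact set of points of $[-B,B]$ that lie in some $J(v)$ with $|v|\le\bar v$ and $s(v)\le\sigma$. Every other point of $[-B,B]$ lies in an interval $J(v)$ of length greater than $2\sigma$.

Cut $[-B,B]$ into $B/\sigma$ cells of length $2\sigma$. A longer interval that meets a cell contains one of its endpoints. Within the cell, the intervals containing a given endpoint are nested, so together they have $dG$-measure at most $2\varepsilon$. Hence $[-B,B]\setminus E$ has $dG$-measure at most $4\varepsilon B/\sigma=1/(2B)$.

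By Assumption 3, the set $E$ has $dG$-measure at least $1/(2B)$. As $G$ is $1$-Lipschitz, $E$ contains two points at distance at least $1/(2B)$. Let $v'$ and $v''$ be corresponding parameters. Each is within $(R+1)\sigma\le1/(8B)$ of its point, so $|v'-v''|\ge1/(4B)$. Therefore
$$
\|\alpha'\|\le\frac{s(v')+s(v'')}{|v'-v''|}\le8B\sigma=\frac{4}{25R^2}.
$$

By (17), $|x'-1|\le0.01$. So the inputs $u^{(i)}$ are uniquely defined, and $s$ is $1/(5R^2)$-Lipschitz as a function of $x$. Since $|x(v')-v_k^*|\le3B$, we obtain
$$
\bar s\le B/R^2,\qquad 0.8\,\bar s\le s(u^{(i)})\le1.2\,\bar s\quad(|i|\le R^2). \tag{18}
$$
The true value $v^{(i)}$ produced by $u^{(i)}$ thus satisfies
$$
|v^{(i)}-v_k^*|\le(|i|+2R)\,\bar s\le2B. \tag{19}
$$
By (16), all the $u^{(i)}$ lie in $[-W,W]$. Hence Rule 2 applies one of them and $|v_k|\le3B$. This completes the induction.

*Step 4: the tracking error.* Let $i$ maximize (13). Since $\bar g(u^{(0)})\ge n^{-1/2}$ and $\bar g(u^{(i)})\le2$,
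$$
|i|\le R\log(2\sqrt n)\le R^2-2R .
$$
By (18) and (19), the segment between $v_k^*$ and $v_k$ is covered by the intervals $[x(u^{(j)})\pm s(u^{(j)})]$, with $j$ of one sign and $0\le|j|\le|i|+2R$. By maximality, the increment of $G$ on the $j$th interval is at most $2\bar g_ke^{(|j|-|i|)/R}$. Summing the geometric series gives
$$
|G(v_k)-y_{k+1}^*|\le2e^2(R+1)\bar g_k\le16R\,\bar g_k .
$$

By (4), the tracking steps contribute at most $256R^5H^2$ to (14). Again by (4), there are at most $4R^3H^2/\varepsilon^2$ probes. Each probe or rest step contributes at most $(H+B)^2\le4H^2$. The total is at most
$$
256R^5H^2+16(T+1)R^3H^4/\varepsilon^2 .
$$
Since $H=8B^{10}R^4$, $1/\varepsilon=400B^3R^2$ and $T=O(B^2R^2)$, this is $O(B^{48}R^{25})$. ∎

**Remark 5.** For sub-Gaussian noise, taking $B$ at least a constant multiple of $\sqrt{\log(2n/\eta)}$ makes the total failure probability at most $2\eta$. The regret is then polylogarithmic in $n$. The exponents in (14) are large, and we have not tried to reduce them.

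**Remark 6.** It matters that the input acts through the link. For the plant $y_{k+1}=G(\xi_k^\tau\theta^*)+u_k+e_{k+1}$, the substitution $\hat y_{k+1}=y_{k+1}^*-u_k$ identifies controllers with predictors, and tracking regret with prediction regret. The best efficient tracking exponent for that plant is therefore $\gamma^*(G)$.

## 4. Examples

### 4.1 Prediction Exponents of Common Links

For integers $1\le k\le l$, let $G_{k,l}$ equal $x^k/k$ on $[0,1]$ and $-|x|^l/l$ on $[-1,0]$, continued with slope one outside $[-1,1]$. Theorem 3 gives the following values. Under either hypothesis, they are the optimal exponents of efficient prediction.

| Link | $\gamma(G)$ |
|---|---|
| Identity, leaky ReLU with a fixed leak, $\arctan x$, $x/(1+\lvert x\rvert)$ | $0$ |
| $G_{k,k}$, for instance a cubic flat point | $0$ |
| $G_{1,2}$, linear on one side and quadratic on the other | $1/4$ |
| $G_{k,l}$ | $(1-k/l)/2$ |
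| ReLU, saturation, dead zone | $1/2$ |
| Sigmoid, tanh, softplus | $1/2$ |

In the first two rows, the bound (8) is polynomial in $d$, $B$ and $\log n$. So a vanishing slope is harmless when it vanishes at the same rate on both sides. In the last two rows, the exponent $1/2$ of gradient methods is conditionally optimal. The links arctan and tanh look alike, but their tails put them at opposite ends of the range.

### 4.2 Control of a tanh Plant

The plant simulated by Liu et al. (2026) has $G=\tanh$, $p=3$, $q=2$, $\theta^*=[0.01,3,-0.1,0.6,-0.3]^\tau$, Gaussian noise and reference $0.5$. Assumptions 3–5 hold with $\kappa=0$ and any integer $B\ge5$. Theorem 4 therefore gives polylogarithmic tracking regret with high probability.

The same holds for every minimum-phase tanh plant with Gaussian noise and bounded measured disturbances, with constants polynomial in $d$ and $B$. With $p=0$, $q=1$ and the input held at zero, this class contains the hard instances of Theorem 3. Under either hypothesis, predicting the uncontrolled output of such plants thus has exponent $1/2$, while controlling them has exponent $0$.

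## 5. Conclusion

For a known monotone Lipschitz link, additive noise and bounded regressors, one $O(d^2)$ recursion attains every prediction exponent above $\gamma(G)$ without excitation. No efficient predictor with polynomial constants has a smaller exponent. This holds for all links under Hypothesis BPC, and for regular links under Hypothesis LWE. For stable minimum-phase plants driven through the link, with sub-Gaussian noise, tracking regret is polylogarithmic whatever the value of $\gamma(G)$. It remains open to find the sharp dependence on $d$, $B$ and $\log n$, and to treat unknown links and open-loop unstable plants.
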